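\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[sort&compress,square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Choosing the Patch Kernel of the Optimal Weights Filter:\\
Exact Pointwise Risk for Generic Smooth Images and Large Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimal Weights Filter of Jin, Grama and Liu optimizes the kernel that turns patch distances into weights. The kernel that weights the pixels inside a patch is chosen by experiment. We determine how this second kernel affects the risk. We consider a fixed $C^4$ image with $n$ pixels, a nondegenerate point, a fixed search window, and patch radii between $n^{-1/11+\delta}$ and $n^{-\delta}$. The sample is not split. For bounded, non-negative, compactly supported patch kernels of bounded variation with the symmetries of the square, we find the exact asymptotic mean square error and prove a central limit theorem. With the best radius in this range, the error is of order $n^{-5/7}$ if and only if the kernel has a square integrable gradient, and the biweight kernel uniquely minimizes the constant, up to scale. The rectangular kernel gives $n^{-12/17}$ where the level curve is not parallel to an axis. The singular kernel of the original paper, which we treat separately, is slower than $n^{-1/3}$. At generic points the first two rates are faster than that of the oracle which the filter was designed to imitate.
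\end{abstract}

\medskip
\textit{Keywords}: non-local means, optimal weights, patch kernel, exact risk, oracle.

\section{Introduction}

Suppose that an image $f:[0,1]^2\to\mathbf{R}$ is observed in white noise:
\begin{equation}
Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathbf{I}=\{1/N,2/N,\dots,1\}^2 .
\end{equation}
There are $n=N^2$ pixels, the $\varepsilon(x)$ are independent with law $\mathcal N(0,\sigma^2)$, and $\sigma>0$ is known. The Non-Local Means Filter of Buades, Coll and Morel (2005 \citep{BCM}) estimates $f(x_0)$ by averaging the pixels whose patches resemble the patch at $x_0$. Two kernels enter its definition. The \emph{patch kernel} weights the pixels of a patch when two patches are compared. The \emph{similarity kernel} converts the resulting distance into a weight.

Jin, Grama and Liu (2011 \citep{JGL}) optimized the similarity kernel, following Sacks and Ylvisaker (1978 \citep{SY}). Their Optimal Weights Filter uses a triangular kernel with an automatic bandwidth, and is meant to imitate an oracle that knows $|f(x)-f(x_0)|$. For the patch kernel they compared three candidates by simulation: a rectangular kernel $K_r$, a Gaussian kernel, and a kernel $K_0$ that is sharply peaked at the centre. This raises the question studied here: \emph{which patch kernel is optimal, and how much does the choice matter?}

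In classical kernel smoothing, the shape of a non-negative kernel changes only a constant (Epanechnikov, 1969 \citep{Ep}). We show that the patch kernel changes the rate of convergence. We work at a generic point of a fixed $C^4$ image, with a fixed search window and a patch radius $\eta$ between $n^{-1/11+\delta}$ and $n^{-\delta}$. If the patch kernel $K$ belongs to the class described in Section \ref{sec:constr} and has a square integrable gradient, the mean square error is asymptotic to
\begin{equation}\label{intro}
c_1\Big(\frac{\sqrt{\mu}\,\eta}{n}\Big)^{2/3}+\frac{c_2}{n\eta^4}\int|\nabla K|^2,
\qquad \mu=\int z_1^2K(z)\,dz .
\end{equation}
The constants $c_1,c_2$ are explicit and do not depend on $K$. The best radius gives the rate $n^{-5/7}$, and the best kernel is proportional to $((1-|z|^2)^+)^2$, whatever the image. Under the same conditions $K_r$ gives $n^{-12/17}$, and $K_0$ is slower than $n^{-1/3}$. The oracle cannot do better than $n^{-2/3}$.

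Two observations explain (\ref{intro}). The first concerns the estimate $(d-\sqrt2\sigma)^+$ of $|f(x)-f(x_0)|$, where $d$ is the distance between two noisy patches. It was adopted in \citep{JGL} because it worked well in simulations. For similar patches it is in fact close to a multiple of the \emph{square} of the noise-free distance. The triangular kernel thus becomes the Epanechnikov kernel on the surface of patches, and the bandwidth equation balances a second order bias against the variance. This gives the first term. The second observation is that $d^2$ contains the noise energy of the candidate patch. This energy is a slowly varying random field, and its slope moves the centre of the weights. The slope is controlled by the regularity of $K$, which gives the second term.

The earlier results on this filter are upper bounds under H\"older conditions. In \citep{JGL} the weights and the average use different halves of the pixels. For Lipschitz images the bound there is $n^{-1/2}\ln n$ with a tuned search window, and $n^{-1/4}\ln n$ with a larger one. See also Jin, Grama and Liu (2012 \citep{JGL2}) and Jin, Grama, Kervrann and Liu (2017 \citep{JGKL}). Arias-Castro, Salmon and Willett (2012 \citep{ASW}) and Maleki, Narayan and Baraniuk (2012 \citep{MNB}) obtained rates for non-local means with flat patches on images with edges. Duval, Aujol and Gousseau (2011 \citep{DAG}) studied the choice of its parameters. We know of no published risk formula that displays the role of the patch kernel.

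Several of our ingredients are borrowed. The patches of an image are viewed as a surface by Peyr\'e (2009 \citep{Pe}) and by Wetzler and Kimmel (2011 \citep{WK}). The bias of kernel averaging on a manifold is known to be a Laplacian with drift; see Coifman and Lafon (2006 \citep{CL}) and, for neighborhood filters, Singer, Shkolnisky and Nadler (2009 \citep{SSN}). In our case the metric degenerates as $\eta\to0$, so the expansion has to be redone. El Karoui (2010 \citep{EK}) showed that the norms of noise vectors distort kernel weights. The variational problem that leads to the biweight is of a classical type; see M\"uller (1984 \citep{Mu}) and Terrell (1990 \citep{Te}).

Section \ref{sec:constr} recalls the filter. The results are stated in Section \ref{sec:main}, applied to particular kernels in Section \ref{sec:comp}, and proved in Section \ref{sec:proofs}.

We end with some notation. The Euclidean norm is $|\cdot|$, and $a^+=\max(a,0)$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is bounded away from $0$ and $\infty$. The Hessian of $f$ is $H$, and $q=(-\partial_2f,\partial_1f)$ is tangent to the level curve. The adjugate of a matrix is denoted by $\adj$. The cell of a pixel $x$ is $x+\square$, where $\square=[-\frac1{2N},\frac1{2N})^2$. We set $\int|\nabla K|^2=\infty$ when $K$ is not in the Sobolev space $H^1(\mathbf R^2)$.

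\section{Construction of the estimator}\label{sec:constr}

Fix a closed square $Q\subset(0,1)^2$. The search window is $\bU=Q\cap\mathbf I$. Given a function $\rho\geq0$ on $\bU$, the optimal weights of \citep[Theorem 1]{JGL} define the estimate
\begin{equation}\label{filter}
\frac{\sum_{x\in\bU}(a-\rho(x))^+\,Y(x)}{\sum_{x\in\bU}(a-\rho(x))^+},
\qquad\text{where}\quad\sum_{x\in\bU}\rho(x)(a-\rho(x))^+=\sigma^2 .
\end{equation}
Equal weights are used if $\rho\equiv0$. The \emph{oracle} is obtained by taking $\rho(x)=|f(x)-f(x_0)|$.

Let $\kappa$ be a finitely supported probability on $N^{-1}\mathbf Z^2$. As in \citep[(21)]{JGL2}, put
\begin{equation}\label{dist}
d^2(x)=\sum_z\kappa(z)\big(Y(x+z)-Y(x_0+z)\big)^2 .
\end{equation}
The \emph{Optimal Weights Filter} $\widehat f(x_0)$ is the estimate (\ref{filter}) with
\[
\rho(x)=\big(d(x)-\sqrt2\,\sigma\big)^+ .
\]
The same observations serve for the distances, the bandwidth and the average. The risk is $R_n=\E(\widehat f(x_0)-f(x_0))^2$.

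We call $K$ an \emph{admissible kernel} if it is a bounded probability density of bounded variation on $\mathbf R^2$, vanishes outside $[-1,1]^2$, and is invariant under the eight symmetries of this square. For a patch radius $\eta>0$ we put
\[
K_\eta=\eta^{-2}K(\cdot/\eta),\qquad \kappa(z)=\int_{z+\square}K_\eta,\qquad \mu=\int z_1^2K(z)\,dz .
\]
The rectangular kernel $K_r=\frac14\mathbf 1_{[-1,1]^2}$ is admissible, with $\mu=1/3$. When $N\eta$ is a half-integer it gives the usual unweighted patch distance.

The kernel $K_0$ of \citep{JGL} is unbounded in the limit and needs its own definition. For an integer $N\eta$ it is given by
\begin{equation}\label{K0}
\kappa(z)=\frac1{N\eta}\sum_{i=1}^{N\eta}\frac{\mathbf 1\{N\|z\|_\infty\leq i\}}{(2i+1)^2}.
\end{equation}
Here the law of $z/\eta$ converges to the uniform mixture, over $t\in(0,1)$, of the uniform laws on $[-t,t]^2$. Accordingly we put $\mu=1/9$.

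\section{Main results}\label{sec:main}

The following assumptions are in force throughout. The image $f\in C^4([0,1]^2)$ is fixed. The pixel $x_0=x_0(n)$ tends to an interior point $x_*$ of $Q$ such that
\begin{itemize}
\item[(A1)] $Hq\neq0$ at $x_*$;
\item[(A2)] there is no other point of $Q$ at which $f$ has the same value, gradient and Hessian as at $x_*$.
\end{itemize}
For a fixed $\delta\in(0,1/60)$, the radius $\eta=\eta(n)$ satisfies
\begin{equation}\label{range}
n^{-1/11+\delta}\leq\eta\leq n^{-\delta}.
\end{equation}
Condition (A1) says that the gradient is non-zero and varies along the level curve.

Near $x_*$ define
\begin{equation}\label{PB}
P=\frac{\adj(H^2)\nabla f-\frac12(q\cdot\nabla\tr H)\,q}{|Hq|^2},
\qquad
B=|Hq|\,\dv\frac{P}{|Hq|}.
\end{equation}
We have $P\cdot\nabla f=1$, so $P\neq0$. In the statements below, $H,q,P,B$ are evaluated at $x_*$, and
\[
b_n=\Big(\frac{48\,\sigma^4\sqrt\mu\,|Hq|\,\eta}{\pi n}\Big)^{1/3}.
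\]

The first theorem splits the risk into a squared bias, the variance of the average, and a variance $V_n$ caused by the randomness of the weights.

\begin{theorem}\label{th:risk}
Let $K$ be admissible. There is a deterministic sequence $V_n$, given by (\ref{Vn}) below, such that
\begin{equation}\label{risk}
R_n\sim\frac{B^2b_n^2}{144}+\frac{b_n^2}{36\sigma^2}+V_n
\end{equation}
and
\[
\frac{\widehat f(x_0)-f(x_0)-Bb_n/12}{\sqrt{b_n^2/(36\sigma^2)+V_n}}\longrightarrow\mathcal N(0,1)\quad\text{in law.}
\]
Moreover,
\begin{equation}\label{Vlim}
n\eta^4V_n\longrightarrow\frac{\sigma^4|P|^2}{4}\int|\nabla K|^2\ \in(0,\infty].
\end{equation}
\end{theorem}

Let $R_n^*(K)$ be the infimum of $R_n$ over the radii (\ref{range}). Put
\begin{gather*}
c_1=\Big(\frac{48\sigma^4|Hq|}{\pi}\Big)^{2/3}\Big(\frac{B^2}{144}+\frac1{36\sigma^2}\Big),\qquad
c_2=\frac{\sigma^4|P|^2}4,\\
T(K)=\mu^2\int|\nabla K|^2 .
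\end{gather*}
The next theorem identifies the best kernel.

\begin{theorem}\label{th:opt}
For every admissible $K$,
\[
n^{5/7}R_n^*(K)\longrightarrow\tfrac76\,c_1^{6/7}\big(6c_2T(K)\big)^{1/7}\in(0,\infty].
\]
If $T(K)<\infty$, this limit is achieved by $\eta=\mu^{-1/2}(6c_2T(K)/c_1)^{3/14}n^{-1/14}$. Furthermore $T(K)\geq3/(16\pi)$, with equality if and only if $K$ is a dilate of the biweight kernel
\[
K_*(z)=\frac3\pi\big((1-|z|^2)^+\big)^2 .
\]
\end{theorem}

In particular, a kernel with a jump cannot reach the rate $n^{-5/7}$. For the rectangular kernel we can measure the loss exactly.

\begin{theorem}\label{th:box}
Let $K=K_r$ and suppose that $q_1q_2\neq0$. Then (\ref{risk}) holds with
\[
V_n\sim\frac{256\,\sigma^4|Hq|}{315\sqrt3\,\pi^2\,n\eta^2\sqrt{b_n}}\Big(\frac{P_1^2}{|q_1|}+\frac{P_2^2}{|q_2|}\Big).
\]
Consequently $n^{12/17}R_n^*(K_r)$ has a finite positive limit, achieved with $\eta\asymp n^{-1/17}$.
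\end{theorem}

For $K_0$ a different effect dominates. The central pixel counts so much in (\ref{dist}) that the filter favours pixels whose noise resembles $\varepsilon(x_0)$.

\begin{theorem}\label{th:K0}
Let $\kappa$ be given by (\ref{K0}). Then
\[
\widehat f(x_0)-f(x_0)=\frac{(\pi^2-8)\sigma^2}{2N\eta\,b_n}\big(\varepsilon(x_0)+o(1)\big),
\]
where $o(1)$ tends to zero in mean square. Hence $R_n\asymp n^{-1/3}\eta^{-8/3}$.
\end{theorem}

Finally we compare the filter with two estimates that use the true image. Let $\Delta(x)$ be the noise-free patch distance, defined by (\ref{dist}) with $f$ in place of $Y$.

\begin{theorem}\label{th:oracle}
There is a constant $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] Suppose that $\nabla f$ does not vanish on $\{x\in Q:f(x)=f(x_*)\}$. Then, for every $h>0$, the oracle with search window $\{x\in\bU:\|x-x_0\|_\infty\leq h\}$ has risk at least $cn^{-2/3}$.
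\item[(ii)] For admissible $K$, the estimate (\ref{filter}) with $\rho=\Delta$ has risk at least $c(\eta/n)^{1/2}$.
\end{enumerate}
\end{theorem}

Thus, with the radii of Theorems \ref{th:opt} and \ref{th:box}, replacing $(d-\sqrt2\sigma)^+$ by the exact brightness difference or by the exact patch distance would increase the risk by a power of $n$.

\begin{remark}\label{rem:gen}
The conditions on $x_*$ are generic. Let $f$ be any $C^4$ function. For almost every polynomial $\phi$ of degree at most two, the image $f+\phi$ satisfies (A1), (A2) and the additional conditions of Theorems \ref{th:box} and \ref{th:oracle}(i) at almost every $x_*\in Q$.
\end{remark}

\section{Comparison of the patch kernels}\label{sec:comp}

Table \ref{tab} collects the consequences of the theorems. Its last column is the limit of $R_n^*(K)/R_n^*(K_*)$. For admissible kernels this limit equals $(16\pi T(K)/3)^{1/7}$.

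\begin{table}[ht]
\begin{center}
\begin{tabular}{l|ccc}
\hline
Patch kernel & Best rate & $T(K)$ & Relative risk\\ \hline
$((1-|z|^2)^+)^2$ & $n^{-5/7}$ & $3/(16\pi)$ & $1$\\
$(1-|z|)^+$ & $n^{-5/7}$ & $81/(400\pi)$ & $1.011$\\
$(1-|z|^2)^+$ & $n^{-5/7}$ & $2/(9\pi)$ & $1.025$\\
$(1-|z_1|)^+(1-|z_2|)^+$ & $n^{-5/7}$ & $2/27$ & $1.031$\\
$K_r$ & $n^{-12/17}$ & $\infty$ & $\infty$\\
$K_0$ & slower than $n^{-1/3}$ & -- & $\infty$\\ \hline
\end{tabular}
\end{center}
\caption{\small Risk at a generic point of a $C^4$ image, with the best radius in (\ref{range}).}\label{tab}
\end{table}

The tapered kernels in the table differ little from one another. The Gaussian density has $T=1/(4\pi)$, so a Gaussian that is cut off smoothly and far from its centre loses about $4.2\%$. A Gaussian that is cut off abruptly at a fixed number of standard deviations has $T=\infty$.

These figures are asymptotic and come from the theorems, not from simulations. They say nothing about edges or local extrema, so they do not predict the PSNR on natural images. Indeed $K_0$ performs well in the experiments of \citep{JGL}, which use a small search window. Our results are also not minimax statements. Estimators with signed weights attain $n^{-4/5}$ on $C^4$ images, and the optimality in Theorem \ref{th:opt} concerns the choice of the patch kernel in the given filter.

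\section{Proofs of the main results}\label{sec:proofs}

Positive constants $c,C$ may depend on $f,x_*,Q,\sigma,K,\delta$, but not on $n$ or $\eta$. We write $a\ll a'$ if $a=O(n^{-c}a')$ for some $c>0$. Put
\begin{gather*}
s=(\eta/n)^{1/6},\qquad \ell=s/\eta,\qquad k=ns\ell=s^{-4},\\
\nu=\frac1{N\eta}=s^3\eta^{-3/2},\qquad\theta=\nu/s^2,\qquad\omega=\nu/\eta .
\end{gather*}
The weights will live on a set of width $s$ and length $\ell$ containing about $k$ pixels, and $\nu$ is the size of the noise in $d^2$. Condition (\ref{range}) gives $s\ll\eta^2\ll1$, and therefore
\begin{equation}\label{scales}
\ell\ll\eta,\qquad\frac1{Ns}\leq\ell^2\ll s\ll\theta\ll1,\qquad \frac1N\leq\ell^3,\qquad s^3\ll\nu\ll\omega .
\end{equation}
We write $g=f-f(x_0)$. Sections \ref{sec:geo} and \ref{sec:rand} apply both to admissible kernels and to $K_0$.

\subsection{The surface of patches}\label{sec:geo}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(\kappa)$, and let $\mathbf 1$ be the constant patch. For $x\in Q$ put
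\[
F(x)=f(x+\cdot),\qquad\bar f=\langle F,\mathbf 1\rangle,\qquad G=\frac{F-\bar f\,\mathbf 1}{\eta},\qquad r=\frac{f-\bar f}{\eta^2}.
\]
Then $\Delta(x)=\|F(x)-F(x_0)\|$ and $G\perp\mathbf 1$. By Taylor's formula and the symmetry of $\kappa$, we have $\bar f\to f$ in $C^4(Q)$ and $r\to-\frac\mu2\tr H$ in $C^2(Q)$. Likewise, the difference between $G(x)$ and the patch $z\mapsto\nabla f(x)\cdot z/\eta$ tends to zero in $C^3(Q)$. Hence the Gram matrix $\Gamma$ of $(\partial_1G,\partial_2G)$ tends to $\mu H^2$ in $C^2(Q)$.

The Gram matrix of $(\partial_1F,\partial_2F)$ is $J=\nabla\bar f\,\nabla\bar f^{\,T}+\eta^2\Gamma$. With $\bar q=(-\partial_2\bar f,\partial_1\bar f)$ we have $\adj J=\bar q\bar q^T+\eta^2\adj\Gamma$. Since $\nabla f=\nabla\bar f+\eta^2\nabla r$, it follows that
\begin{equation}\label{Jlim}
\begin{gathered}
\eta^{-2}\det J=\bar q^T\Gamma\bar q+\eta^2\det\Gamma\longrightarrow\mu|Hq|^2,\\
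P_n:=J^{-1}\nabla f=\frac{(\bar q\cdot\nabla r)\bar q+\adj(\Gamma)\nabla f}{\eta^{-2}\det J}\longrightarrow P .
\end{gathered}
\end{equation}
By (A1), both limits hold in $C^1$ on a neighborhood of $x_*$.

\begin{lemma}\label{lem:chart}
On a fixed neighborhood of $x_*$ there are coordinates $(u,v)$, depending on $n$ and vanishing at $x_0$, with the following properties.
\begin{enumerate}
\item[(a)] The chart and its inverse are bounded in $C^3$. We write $dx=j\,du\,dv$.
\item[(b)] $g=\lambda u+\eta^2\tilde r$, where $\lambda\to1$, $\tilde r(x_0)=0$, and $\tilde r$ is bounded in $C^2$ with equicontinuous second derivatives.
\item[(c)] Put $\Phi=u^2+\eta^2v^2$. On the chart, $0\leq\Delta^2-\Phi\leq C\eta^2|x-x_0|^4$. Every $x\in Q$ with $\Delta(x)=O(s)$ lies in the chart for large $n$, and satisfies $|u|+|g|=O(s)$ and $|x-x_0|=O(\ell)$.
\item[(d)] The identities $\sqrt{\det J}=\eta/j$ and $P_n=g_u\partial_u+\eta^{-2}g_v\partial_v$ hold at $x_0$, together with their first derivatives.
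\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_2$ be a unit vector orthogonal to $\nabla\bar f(x_0)$, and let $G_2=\partial_{\tau_2}G(x_0)$. By (A1), $\|G_2\|\asymp1$. So there is a bounded vector $\tau_1$ with $\tau_1\cdot\nabla\bar f(x_0)=1$ such that $G_1=\partial_{\tau_1}G(x_0)$ is orthogonal to $G_2$. Put $\lambda=(1+\eta^2\|G_1\|^2)^{1/2}$. The patches $e_1=(\mathbf 1+\eta G_1)/\lambda$ and $e_2=G_2/\|G_2\|$ form an orthonormal basis of the tangent plane of $F$ at $x_0$. Define $u=\langle F-F(x_0),e_1\rangle$ and $\eta v=\langle F-F(x_0),e_2\rangle$, that is,
\[
\lambda u=\bar f-\bar f(x_0)+\eta^2\langle G-G(x_0),G_1\rangle,\qquad v=\langle G-G(x_0),e_2\rangle .
\]
These functions are bounded in $C^3$. In the basis $(\tau_1,\tau_2)$ their Jacobian matrix at $x_0$ is $\mathrm{diag}(\lambda,\|G_2\|)$. The inverse function theorem gives (a). Part (b) holds with $\tilde r=r-r(x_0)-\langle G-G(x_0),G_1\rangle$.

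The number $\Delta^2-\Phi$ is the squared distance from $F-F(x_0)$ to the span of $e_1,e_2$. Now
\[
F-F(x_0)-\lambda(\bar f-\bar f(x_0))e_1-\eta ve_2=\eta\big[G-G(x_0)-(\bar f-\bar f(x_0))G_1-ve_2\big].
\]
The bracket vanishes at $x_0$ with its first derivatives. This proves the first assertion of (c).

Suppose next that $\Delta(x)=O(s)$. The difference of the Taylor polynomials of degree two at $x$ and $x_0$ has norm $O(s+\eta^3)=o(\eta^2)$ in $L^2(\kappa)$. The law of $z/\eta$ under $\kappa$ converges to a law with a density, so the coefficients of this polynomial in the variable $z/\eta$ are $o(\eta^2)$. Thus
\[
|f(x)-f(x_0)|+\eta|\nabla f(x)-\nabla f(x_0)|+\eta^2|H(x)-H(x_0)|=o(\eta^2).
\]
By (A2) and compactness, $x\to x_*$ uniformly. The remaining bounds in (c) follow from $\Phi\leq\Delta^2$, (a) and (b).

Finally, $P_n$ is the gradient of $g$ in the metric $J$. In the coordinates $(u,\eta v)$ the surface is a graph over its tangent plane. For each $n$, the metric is therefore Euclidean in these coordinates up to terms of second order at $x_0$. This gives (d).
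\end{proof}

Introduce
\[
\bA_t=\{x\in\bU:\Delta^2(x)\leq t\},\qquad\Omega_t=\{\Phi\leq t\},\qquad\Lambda=\frac{\pi n\,j(0)}\eta ,
\]
and define $b$ by $\Lambda b^3=48\sigma^4$. By (\ref{Jlim}) and Lemma \ref{lem:chart}(d), $\Lambda\asymp s^{-6}$ and $b\sim b_n\asymp s^2$.

\begin{lemma}\label{lem:count}
The following statements hold uniformly for $0\leq t\leq2b$.
\begin{enumerate}
\item[(a)] For $|y|\leq1/N$, the symmetric difference of $\bA_t+\square+y$ and $\Omega_t$ has area $O(s\ell^3)$.
\item[(b)] If $h$ is one of $1,\,u/s,\,g/s$, then $\sum_{\bA_t}h=n\int_{\Omega_t}h\,dx+O(k\ell^2)$. This remains true if both sets are intersected with a strip $\{v_1\leq v<v_2\}$.
\item[(c)] $\card\bA_t=\Lambda t+O(k\ell^2)$ and $\sum_{\bA_t}g=\Lambda t^2B/8+o(ks^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the region concerned, $\Delta^2-\Phi=O(s^2\ell^2)$ and $|\nabla\Phi|=O(s)$. Since $s/N\leq s^2\ell^2$, the symmetric difference lies in $\{|\Phi-t|\leq Cs^2\ell^2\}$. This set has area $O(s^2\ell^2/\eta)=O(s\ell^3)$, which proves (a).

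For (b), note that $h$ is bounded and varies by $O(1/(Ns))=O(\ell^2)$ on a cell. The cells that meet the two edges of a strip have total area $O(s/N)=O(s\ell^3)$.

In the coordinates $(u,v)$, the set $\Omega_t$ is a centred ellipse of area $\pi t/\eta$. The mean of $j$ over it is $j(0)+O(\ell^2)$, which gives the first formula of (c). The means of $u^2$ and $\eta^2v^2$ are both $t/4$. Write $gj=\lambda uj+\eta^2\tilde rj$. In the first term use $j(u,v)=j(0,v)+u(j_u(0)+O(\ell))$. In the second, expand $\tilde rj$ to order two, with remainder $o(\ell^2)$. The terms that are odd in $u$ or in $v$ integrate to zero, and we get
\[
n\int_{\Omega_t}g\,dx=\frac{\Lambda t^2}8B_n+o(ks^2),\qquad
B_n=\frac{(\partial_u^2+\eta^{-2}\partial_v^2)(gj)}{j}(0).
\]
By Lemma \ref{lem:chart}(d) and $g(x_0)=0$, we have at $x_0$
\[
\sqrt{\det J}\,\dv\frac{P_n}{\sqrt{\det J}}=\frac{\partial_u(j^2g_u)+\eta^{-2}\partial_v(j^2g_v)}{j^2}=B_n .
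\]
Hence $B_n\to B$ by (\ref{Jlim}). We conclude by (b), since $ks\ell^2\ll ks^2$.
\end{proof}

Put $\bA=\bA_b$, $W_0=(b-\Delta^2)^+$ and $S=\sum_{\bU}W_0$. Integrating Lemma \ref{lem:count}(c) in $t$ gives
\begin{equation}\label{det}
S\sim\frac{\Lambda b^2}2\asymp ks^2=s^{-2},\qquad
\frac{\sum W_0\,g}S=\frac{Bb}{12}+o(s^2),\qquad
\frac{\sigma^2\sum W_0^2}{S^2}\sim\frac{4\sigma^2}{3\Lambda b}=\frac{b^2}{36\sigma^2}.
\end{equation}
In the same way,
\begin{equation}\label{Mdet}
\sum\Delta^2(t-\Delta^2)^+=\Lambda t^3/6+O(\ell^2),\qquad 0\leq t\leq2b .
\end{equation}

\subsection{The random weights}\label{sec:rand}

An event holds with \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $\zeta\prec a$, or $\zeta=O_\prec(a)$, if for every $\alpha>0$ we have $|\zeta|\leq n^\alpha a$ with overwhelming probability, uniformly in all parameters. Such a bound passes to a maximum over polynomially many variables. Every variable to which we apply this notation is bounded by a power of $n(1+\max|\varepsilon|)$, and $a$ is at least a fixed negative power of $n$. So $\zeta\prec a$ is equivalent to $\|\zeta\|_{L^p}=O(n^\alpha a)$ for all $p$ and $\alpha>0$.

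We use four standard facts. Here $\nabla$ and $\partial_x=\partial/\partial\varepsilon(x)$ act on the noise, $p\geq2$, and the constants do not depend on the dimension.
\begin{itemize}
\item[(G1)] A polynomial $\zeta$ of degree at most two in $\varepsilon$ satisfies $\|\zeta\|_{L^p}\leq C_p\|\zeta\|_{L^2}$ (hypercontractivity, \citep[Section 1.4]{Nu}).
\item[(G2)] A locally Lipschitz function $\zeta$ satisfies $\|\zeta-\E\zeta\|_{L^p}\leq C_p\|\,|\nabla\zeta|\,\|_{L^p}$ (Maurey and Pisier, \citep{Pi}).
\item[(G3)] Lipschitz functions $w_x$ of $\varepsilon$ satisfy Meyer's inequality \citep[Section 1.5]{Nu}:
\[
\Big\|\sum_x\big(w_x\varepsilon(x)-\sigma^2\partial_xw_x\big)\Big\|_{L^p}\leq C_p\Big\|\Big(\sum_x\big(w_x^2+|\nabla w_x|^2\big)\Big)^{1/2}\Big\|_{L^p}.
\]
\item[(G4)] For a symmetric matrix $M$ of trace zero, the Wasserstein-$1$ distance between $\varepsilon^TM\varepsilon$ and the centred normal law with the same variance is at most $C\|M\|_{\rm op}$. After diagonalization this is the $L^1$ Berry--Esseen bound for independent summands \citep[Chapter 4]{CGS}.
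\end{itemize}

Put $X=2\sqrt2\sigma(d-\sqrt2\sigma)$, and let $\widehat b$ be $2\sqrt2\sigma$ times the bandwidth of the filter. Then
\begin{equation}\label{rewrite}
\widehat f(x_0)-f(x_0)=\frac{\sum W(g+\varepsilon)}{\sum W},\qquad W=(\widehat b-X^+)^+,\qquad\sum X^+(\widehat b-X^+)^+=8\sigma^4 .
\end{equation}
Let $\varepsilon_x=\varepsilon(x+\cdot)$ and $\bA'=\bA_{2b}\setminus\{x_0\}$, and define
\[
E(x)=\|\varepsilon_x\|^2-\sigma^2,\qquad Z(x)=\langle\varepsilon_x,\varepsilon_{x_0}\rangle,\qquad\xi(x)=E(x_0)+E(x)-2Z(x).
\]

\begin{lemma}\label{lem:band}
We have $E(x)\prec\nu$, and $Z(x)\prec\nu$ for $x\neq x_0$. On $\bA'$,
\begin{equation}\label{X}
X=\Delta^2+\xi+O_\prec(\nu s).
\end{equation}
With overwhelming probability, $W$ vanishes outside $\bA_{2b}$. Finally,
\[
\widehat b-b\prec\nu,\qquad W-W_0\prec\nu,\qquad\sum W=S(1+O_\prec(\theta)).
\]
\end{lemma}

\begin{proof}
For admissible kernels $\max\kappa\leq C\nu^2$, and for $K_0$ we have $\kappa(z)\leq C\nu/(1+N|z|)$. In both cases $\sum\kappa^2\leq C\nu^2\ln n$. So (G1) gives the bounds on $E$ and $Z$. For $x\neq x_0$,
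\[
d^2-2\sigma^2=\Delta^2+\xi+2\langle F(x)-F(x_0),\varepsilon_x-\varepsilon_{x_0}\rangle .
\]
The last term is $O_\prec(\nu)$ everywhere. On $\bA'$ it is $O_\prec(\nu s)$, because there $|f(x+z)-f(x_0+z)|\leq|g(x)|+C\eta\ell\leq Cs$ on the patch. Now $X$ is an increasing function of $d^2-2\sigma^2$, and equals it up to a quadratic term. As $s^4\leq\nu s$, this proves (\ref{X}). It also shows that $X\geq3b/2$ outside $\bA_{2b}$ with overwhelming probability.

By (\ref{Mdet}), uniformly for $t\leq3b/2$,
\[
\sum X^+(t-X^+)^+=\Lambda t^3/6+O(\ell^2)+O_\prec(ks^2\nu)=8\sigma^4(t/b)^3+O_\prec(\theta).
\]
The left side is nondecreasing in $t$, so $\widehat b=b(1+O_\prec(\theta))$. The remaining assertions follow, since $k\nu\asymp S\theta$.
\end{proof}

In the next two lemmas we fix a small $\alpha>0$ and put $\nu'=n^\alpha\nu\ll b$. As $\alpha$ is arbitrary, we omit factors $n^{C\alpha}$ from the error terms. The weights depend nonlinearly on $X$ only in the layer
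\[
\mathbf L=\{x\in\bA':\Delta^2(x)\leq8\nu'\ \text{ or }\ |\Delta^2(x)-b|\leq8\nu'\}.
\]
By Lemma \ref{lem:count}(c), $\card\mathbf L=O(n^\alpha k\theta)$.

\begin{lemma}\label{lem:noise}
We have
\[
\sum(W-W_0)\varepsilon=2\sigma^2\kappa(0)\,\varepsilon(x_0)\card\bA+O_\prec\big(\theta+k\theta\kappa(0)+\min(1,k\max\kappa)\big).
\]
For an admissible kernel, the left side is therefore $O_\prec(\theta)$.
\end{lemma}

\begin{proof}
The pixel $x_0$ contributes $O_\prec(\nu)$. Fix a non-random $t$ with $|t-b|\leq\nu'$, and put $w_x=(t-X(x)^+)^+-W_0(x)$ for $x\in\bA'$. These are Lipschitz functions of $\varepsilon$, and $w_x\prec\nu'$. Almost surely,
\[
\nabla w_x=-\mathbf 1\{0<X(x)<t\}\,\frac{\sqrt2\sigma}{d(x)}\,\nabla d^2(x).
\]
Where the indicator is non-zero, $\sqrt2\sigma/d=1+O(s^2)$. Also $|\nabla d^2(x)|\leq C(\sum\kappa^2)^{1/2}\max|Y|\prec\nu$. Since $\sqrt k\,\nu=\theta$, (G3) yields
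\[
\sum_{\bA'}w_x\varepsilon(x)=\sigma^2\sum_{\bA'}\partial_xw_x+O_\prec(\theta).
\]
From (\ref{dist}),
\[
\partial_xd^2(x)=2\kappa(0)\big(Y(x)-Y(x_0)\big)-2\kappa(x-x_0)\big(Y(2x-x_0)-Y(x)\big).
\]
The second term contributes $O_\prec(\min(1,k\max\kappa))$ to the sum. With overwhelming probability the indicator agrees with $\mathbf 1_{\bA}$ on $\bA'\setminus\mathbf L$. So the first term contributes
\[
-2\kappa(0)\sum_{\bA}\big(Y(x)-Y(x_0)\big)+O_\prec(k\theta\kappa(0)).
\]
Moreover $\sum_{\bA}(Y(x)-Y(x_0))=-\varepsilon(x_0)\card\bA+O_\prec(ks)$, and $s\leq\theta$. This proves the formula with $t$ in place of $\widehat b$.

The formula holds simultaneously for all $t$ in a grid of mesh $n^{-2}$. Since $w_x$ is $1$-Lipschitz in $t$, it holds for $t=\widehat b$. For an admissible kernel $k\max\kappa\leq C\theta^2$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:risk}}

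In this section $K$ is admissible. We first show that, among the random terms of $X$, only the energy $E(x)$ has a significant effect on the average of $g$.

\begin{lemma}\label{lem:signal}
We have
\[
\sum(W-W_0)g=-\sum_{\bA}gE+O_\prec\Big(S\omega\big(\sqrt\eta+\sqrt{\ell/\eta}\big)\Big).
\]
\end{lemma}

\begin{proof}
Errors of order $S\nu=S\omega\eta$ are acceptable, and the pixel $x_0$ plays no role because $g(x_0)=0$. For $t\geq0$ and $|\beta|,|y|\leq4\nu'$, define
\[
\varphi(t;\beta,y)=\big(b+\beta-(t+y)^+\big)^+-(b-t)^+-(\beta-y)\mathbf 1\{t\leq b\}.
\]
This function vanishes unless $t\leq8\nu'$ or $|t-b|\leq8\nu'$. It is $1$-Lipschitz in $\beta$ and in $y$. Its supremum and its total variation in $t$ are $O(\nu')$. With $\widehat\beta=\widehat b-b$, Lemma \ref{lem:band} gives
\begin{equation}\label{lin}
\sum(W-W_0)g=\sum_{\bA}(\widehat\beta-\xi)g+\sum_{\bA'}\varphi(\Delta^2;\widehat\beta,\xi)\,g+O_\prec(S\nu).
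\end{equation}

\emph{The linear term.} By Lemma \ref{lem:count}(c), $(\widehat\beta-E(x_0))\sum_{\bA}g\prec S\nu$. In $\sum_{\bA}gZ$, the ordered pairs $(x+z,x_0+z)$ are distinct and off the diagonal. This sum is therefore centred, with variance at most $2\sigma^4\sum\kappa^2\sum_{\bA}g^2\leq C\nu^2S$. By (G1), the first sum on the right of (\ref{lin}) is $-\sum_{\bA}gE+O_\prec(S\nu)$.

\emph{Reduction of the nonlinear term.} The trivial bound for the second sum is
\[
k\theta\cdot s\cdot\nu\asymp S\omega/\sqrt\eta ,
\]
which is too large. We use the cancellation between the two sides of the level curve. Since $g=\lambda u+O(\eta s)$, replacing $g$ by $\lambda u$ costs $O_\prec(S\omega\sqrt\eta)$.

Cut $\bA'$ into the slices $\mathbf S_i=\{x\in\bA':is\leq v(x)<(i+1)s\}$. There are $O(1/\eta)$ non-empty slices. Each has diameter $O(s)$ and contains $O(k\eta)$ pixels. Choose $x_i\in\mathbf S_i$. Since $K$ has bounded variation, for $x\in\mathbf S_i$ we have
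\[
\sum_y\big(\kappa(y-x)-\kappa(y-x_i)\big)^2\leq\max\kappa\cdot\|K_\eta(\cdot-x)-K_\eta(\cdot-x_i)\|_{L^1}\leq C\nu^2\ell .
\]
Thus $E(x)-E(x_i)\prec\nu\sqrt\ell$. Replacing $E(x)$ by $E(x_i)$ affects only the pixels of $\mathbf L$, and costs $O_\prec(S\omega\sqrt{\ell/\eta})$.

Let $\bar Z$ be $Z$ truncated to $[-\nu',\nu']$; the two agree on $\bA'$ with overwhelming probability. For non-random $|\beta|\leq\nu'$ and $|e|\leq2\nu'$, put
\[
\Sigma_i(\beta,e)=\sum_{x\in\mathbf S_i}u(x)\,\varphi\big(\Delta^2(x);\beta,e-2\bar Z(x)\big).
\]
It is enough to prove that
\begin{equation}\label{slice}
\Sigma_i(\beta,e)\prec S\nu\,(\eta+\ell/\eta).
\end{equation}
Indeed, a grid of mesh $n^{-2}$ then allows us to take $\beta=\widehat\beta$ and $e=E(x_0)+E(x_i)$. The sum over the slices is $O_\prec(S\omega(\eta+\ell/\eta))$, which is acceptable.

\emph{The fluctuation of $\Sigma_i$.} We have $\nabla\Sigma_i=\sum_{x\in\mathbf S_i}a_x\nabla Z(x)$, with random coefficients $|a_x|\leq Cs$. The component of this vector at the pixel $y$ is
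\[
\sum_xa_x\kappa(y-x)\varepsilon(x_0+y-x)+\kappa(y-x_0)\sum_xa_x\varepsilon(x+y-x_0).
\]
The first sum is the convolution of $(a_x)$ with $\kappa\varepsilon_{x_0}$. Up to a reflection and a shift, the second is its convolution with the restriction of $\varepsilon$ to the $O(\nu^{-2})$ pixels within distance $2\eta$ of $x_0$. The norm of a convolution operator is the supremum of the Fourier transform. By the Gaussian tail bound on a fine grid of frequencies, these two norms are $O_\prec(\nu)$ and $O_\prec(1/\nu)$. As $\max\kappa\leq C\nu^2$, we obtain $|\nabla\Sigma_i|\prec\nu s\sqrt{k\eta}$. By (G2),
\[
\Sigma_i-\E\Sigma_i\prec\nu s\sqrt{k\eta}\asymp S\nu s\sqrt\eta\leq S\nu\eta .
\]

\emph{The mean of $\Sigma_i$.} For $x\neq x_0$, the matrix of the quadratic form $Z(x)$ has zero diagonal and norm at most $\max\kappa$. The variance of $Z(x)$ is $\sigma^4\sum\kappa^2$, which does not depend on $x$. By (G4) we may replace all the $Z(x)$ in $\E\Sigma_i$ by one normal variable. The cost is $O(k\eta s\nu^2)=O(S\nu\eta)$. For each value of this variable, summation by parts bounds the resulting sum by
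\[
C\nu'\sup_{t\leq2b}\Big|\sum_{\mathbf S_i\cap\bA_t}u\Big| .
\]
In the coordinates $(u,v)$, the intersection of $\Omega_t$ with the strip is symmetric under $u\mapsto-u$ and has area $O(s^2)$. Also $j(u,v)-j(-u,v)=O(s)$ there. By Lemma \ref{lem:count}(b), the supremum is
\[
O(ns^4+ks\ell^2)=O\big(S(\eta+\ell/\eta)\big).
\]
This proves (\ref{slice}) and the lemma.
\end{proof}

We have $S^{-1}\sum_{\bA}gE=\sum_y\psi(y)(\varepsilon(y)^2-\sigma^2)$, and this variable has variance $V_n$, where
\begin{equation}\label{Vn}
\psi(y)=\frac1S\sum_{x\in\bA}g(x)\kappa(y-x),\qquad V_n=2\sigma^4\sum_y\psi(y)^2 .
\end{equation}
To evaluate $V_n$ we integrate by parts. On the chart, put
\[
\chi=\frac nS(b-\Phi)^+,\qquad\widetilde P=g_u(0)\,\partial_u+\eta^{-2}g_v(0)\,\partial_v,
\]
and extend $\chi$ by zero. Then $\int\chi\,dx\to1$, and $\chi$ is supported within $O(\ell)$ of $x_0$. By Lemma \ref{lem:chart}, the vector field $\widetilde P$ is bounded in $C^1$ and equals $P_n$ at $x_0$. It therefore tends to $P(x_*)$ uniformly on the support of $\chi$.

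\begin{lemma}\label{lem:V}
Let $\Psi=K_\eta*\dv(\chi\widetilde P)$. Then
\begin{equation}\label{Psi}
\sqrt{V_n}=\frac{\sigma^2}{\sqrt{2n}}\,\|\Psi\|_{L^2}+O(\nu),
\end{equation}
and (\ref{Vlim}) holds. In particular $V_n\geq c\,\omega^2$.
\end{lemma}

\begin{proof}
On $\Omega_b$, Lemma \ref{lem:chart}(b) gives
\[
\widetilde P\cdot\nabla\Phi=2\big(g_u(0)u+g_v(0)v\big)=2g+O(\eta^2\ell^2).
\]
Hence $\dv(\chi\widetilde P)=\frac nS(-2g+O(s^2))\mathbf 1_{\Omega_b}$. Let $\gamma$ be the function equal to $ng(x)/S$ on the cell of each $x\in\bA$, and to zero elsewhere. Then $n\psi(y)=(K_\eta*\gamma)(y)$ for every pixel $y$. By Lemma \ref{lem:count}(a), for $t\in\square$,
\[
\big\|\gamma(\cdot-t)+\tfrac12\dv(\chi\widetilde P)\big\|_{L^1}\leq\frac{Cn}S\Big(s^2\cdot s\ell+s\cdot s\ell^3+\frac{s\ell}N\Big)\leq C .
\]
Since $K_\eta\leq C\eta^{-2}$, it follows that $\psi(y)=-\Psi(y+t)/(2n)+O(\nu^2)$. Both $\psi$ and $\Psi$ vanish outside $O(\nu^{-2})$ cells. Taking $L^2$ norms in $(y,t)$ gives (\ref{Psi}).

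Let $\chi_i(z)=\eta^2(\chi\widetilde P_i)(x_0+\eta z)$, where $\widetilde P_1,\widetilde P_2$ are the Cartesian components of $\widetilde P$. The $\chi_i$ are bounded in $L^1$, their integrals tend to $P_i$, and their supports shrink to the origin. Moreover
\[
\eta^3\Psi(x_0+\eta\,\cdot)=\partial_1(K*\chi_1)+\partial_2(K*\chi_2).
\]
This function has $L^2$ norm $\eta^2\|\Psi\|_{L^2}$. If $K\in H^1$, it converges in $L^2$ to $P\cdot\nabla K$. By the symmetries of $K$, the squared norm of the limit is $\frac12|P|^2\int|\nabla K|^2$.

In general the convergence holds in the sense of distributions. If the norms are bounded along a subsequence, then $P\cdot\nabla K\in L^2$. As $P\neq0$ and $K$ is invariant under a quarter turn, this forces $K\in H^1$. So the norms tend to infinity when $K\notin H^1$. Since $\nu\ll\omega=(n\eta^4)^{-1/2}$, (\ref{Vlim}) follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
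Put $r_n^2=s^4+V_n$ and
\[
L_n=\frac{\sum W_0\,g}S+\sum_y\Big(\frac{W_0(y)}S\,\varepsilon(y)-\psi(y)\big(\varepsilon(y)^2-\sigma^2\big)\Big),
\]
where $W_0=0$ outside $\bU$. The variables $\varepsilon(y)$ and $\varepsilon(y)^2$ are uncorrelated. By (\ref{det}),
\[
\E L_n=\frac{Bb_n}{12}+o(s^2),\qquad\operatorname{Var}L_n\sim\frac{b_n^2}{36\sigma^2}+V_n\asymp r_n^2 .
\]
The summands are independent. Their coefficients satisfy $W_0/S\leq C/k=o(r_n)$ and $|\psi|\leq C\nu^2/s=o(r_n)$. By Lyapunov's theorem, $L_n$ is asymptotically normal.

By (\ref{rewrite}) and Lemmas \ref{lem:band}, \ref{lem:noise} and \ref{lem:signal},
\[
\widehat f(x_0)-f(x_0)=\big(1+O_\prec(\theta)\big)\Big(L_n+O_\prec\big(s^2\theta+\omega\sqrt\eta+\omega\sqrt{\ell/\eta}\big)\Big).
\]
Now $L_n\prec r_n$ by (G1), and $\omega\leq Cr_n$ by Lemma \ref{lem:V}. So (\ref{scales}) gives $\widehat f(x_0)-f(x_0)-L_n\prec n^{-c}r_n$. Since $|\widehat f(x_0)|\leq\max|Y|$, this difference is $o(r_n)$ in mean square. Both (\ref{risk}) and the limit law follow.
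\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}

Theorem \ref{th:risk} holds for every sequence of radii in (\ref{range}), and hence uniformly over this range. Write $\sqrt\mu\,\eta=tn^{-1/14}$. If $T(K)<\infty$, then
\[
n^{5/7}R_n\sim c_1t^{2/3}+c_2T(K)\,t^{-4}.
\]
The right side is smallest when $t^{14/3}=6c_2T(K)/c_1$, and it then equals $\frac76c_1t^{2/3}$. The corresponding radius satisfies (\ref{range}) for large $n$, because $\delta<1/60$. If $T(K)=\infty$, the same expression is an asymptotic lower bound with any finite number in place of $T(K)$. The limit is then infinite.

It remains to minimize $T$, which is invariant under dilations. Direct integration gives $\int|z|^2K_*=1/4$ and $\int|\nabla K_*|^2=12/\pi$. Thus $\mu=1/8$ and $T(K_*)=3/(16\pi)$. The kernel $K_*$ is $C^1$, and its Laplacian is $\frac{24}\pi(2|z|^2-1)\mathbf 1\{|z|<1\}$. Dilate an admissible $K\in H^1$ so that $\int|z|^2K=1/4$. Since $K\geq0$,
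\[
\int\nabla K\cdot\nabla K_*=\frac{24}\pi\int_{|z|<1}(1-2|z|^2)K\geq\frac{24}\pi\int_{\mathbf R^2}(1-2|z|^2)K=\frac{12}\pi .
\]
Therefore $\int|\nabla K|^2\geq12/\pi+\int|\nabla(K-K_*)|^2$. This proves the inequality and identifies the case of equality.

\subsection{Proof of Theorem \ref{th:box}}

By the divergence theorem, $4\eta^2\Psi(y)$ is the flux of $\chi\widetilde P$ out of the square $y+[-\eta,\eta]^2$. Put $t=x-x_0$ and $J=J(x_0)$. For $|t|=O(\ell)$, the vector $(u,\eta v)$ differs from its linear part by $O(\ell^2)=o(s)$. The linear part has squared length $t^TJt$. Hence $\chi$ is supported in $\{t^TJt\leq2b\}$, and uniformly there
\[
\chi=\frac{2\sqrt{\det J}}{\pi b^2}\big((b-t^TJt)^++o(b)\big).
\]
Put $\ell_i^2=b(J^{-1})_{ii}$. By (\ref{Jlim}) and $\mu=1/3$,
\[
\ell_i\sim\frac{\sqrt{3b}\,|q_i|}{\eta|Hq|}\asymp\ell .
\]
The integral of $\chi$ along the line $\{t_i=w\}$ vanishes for $|w|>2\ell_i$. Otherwise it equals
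\[
\frac8{3\pi\ell_i}\Big(\big((1-w^2/\ell_i^2)^+\big)^{3/2}+o(1)\Big).
\]
Since $\int_{-1}^1(1-w^2)^3dw=32/35$, the integral in $w$ of the square of this expression is asymptotic to $2048/(315\pi^2\ell_i)$.

The points $y$ for which a corner of the square lies within $O(\ell)$ of $x_0$ form a set of area $O(\ell^2)$. On it $\Psi=O(\eta^{-2}\ell^{-1})$. This set contributes $O(\eta^{-4})=o(\eta^{-3}\ell^{-1})$ to $\|\Psi\|_{L^2}^2$. For the other $y$, at most one side meets the support of $\chi$, and the flux is $\pm(P_i+o(1))$ times the line integral above. For each $i$ there are two sides, of length $2\eta$. Therefore
\[
\|\Psi\|_{L^2}^2\sim\frac{4\eta}{16\eta^4}\sum_{i=1}^2\frac{2048\,P_i^2}{315\pi^2\ell_i}.
\]
By (\ref{Psi}),
\[
V_n\sim\frac{256\,\sigma^4}{315\pi^2n\eta^3}\sum_{i=1}^2\frac{P_i^2}{\ell_i},
\]
which is the stated formula. For $\eta=\tau n^{-1/17}$, (\ref{risk}) now reads $n^{12/17}R_n\sim c\tau^{2/3}+C\tau^{-13/6}$, uniformly over (\ref{range}). Minimizing in $\tau$ completes the proof.

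\subsection{Proof of Theorem \ref{th:K0}}

From (\ref{K0}), $\kappa(0)\sim(\pi^2/8-1)\nu$. By Lemma \ref{lem:band}, $\sum Wg/S\prec s$, and by (\ref{det}), $\sum W_0\varepsilon/S\prec s^2$. After division by $S$, the error term of Lemma \ref{lem:noise} is $O_\prec(s^2+\theta^2)$. So (\ref{rewrite}) gives
\[
\widehat f(x_0)-f(x_0)=\frac{2\sigma^2\kappa(0)\card\bA}{S}\,\varepsilon(x_0)+O_\prec(s+\theta^2).
\]
Since $\card\bA/S\sim2/b$, the coefficient of $\varepsilon(x_0)$ is asymptotic to $(\pi^2-8)\sigma^2\nu/(2b_n)\asymp\theta$. By (\ref{scales}), $s+\theta^2\ll\theta$, so the remainder is $o(\theta)$ in mean square. Finally $\theta^2=n^{-1/3}\eta^{-8/3}$.

\subsection{Proof of Theorem \ref{th:oracle}}

In both parts the weights are not random. If $m_+$ of them are positive, the risk is at least $\sigma^2/m_+$.

(i) Let $\rho=|g|$. The gradient does not vanish near the level set. So there are $t_0,C_0>0$ such that each interval in $[0,t_0]$ of length at most $t$, with $t\geq1/N$, contains $\rho(x)$ for at most $C_0nt$ pixels of $\bU$. Put $a'=\min(a,t_0)$, with $a=\infty$ if $\rho\equiv0$ on the window. Let $m'$ be the number of pixels of the window with $\rho<a'$.

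If $a\leq t_0$, then $m'=m_+$. Otherwise $m'\geq cm_+$, because $\rho<t_0$ on a fixed neighborhood of $x_0$. Suppose that $m'\geq n^{2/3}$, and take $t=m'/(4C_0n)$, which exceeds $1/N$ for large $n$. At least $m'/2$ pixels of the window satisfy $t\leq\rho\leq a'-t$. The bandwidth equation gives $\sigma^2\geq m't^2/2$, that is, $m'^3\leq Cn^2$. In every case $m_+\leq Cn^{2/3}$.

(ii) By Lemma \ref{lem:count}(c), $\sum\Delta(a-\Delta)^+=\Lambda a^4/6+O(k\ell^2a^2)$ for $a^2\leq2b$. For $a^2=Cs^3$ with $C$ large, this exceeds $\sigma^2$, since $\ell^2\ll s$. The bandwidth thus satisfies $a^2\leq Cs^3$. Hence $m_+\leq Cs^{-3}=C(n/\eta)^{1/2}$.

\subsection{Proof of Remark \ref{rem:gen}}

Fix $x_*$ and write $f_\phi=f+\phi$, where $\phi$ ranges over the six-dimensional space of polynomials of degree at most two. For $x\in(0,1)^2\setminus\{x_*\}$, each of the maps
\begin{align*}
\phi&\mapsto\big(f_\phi(x)-f_\phi(x_*),\ \nabla f_\phi(x)-\nabla f_\phi(x_*)\big),\\
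\phi&\mapsto\big(f_\phi(x)-f_\phi(x_*),\ \nabla f_\phi(x)\big)
\end{align*}
is affine and onto $\mathbf R^3$. Their zero sets in the variables $(x,\phi)$ are therefore $C^1$ manifolds of dimension five. The projections of these sets on the space of polynomials have measure zero. This gives (A2) and the condition of Theorem \ref{th:oracle}(i) for almost every $\phi$. The other two conditions hold for almost every $\phi$, because $q_1q_2|Hq|^2$ at $x_*$ is a non-zero polynomial in the coefficients of $\phi$. Fubini's theorem completes the proof.

\section{Conclusion}

We have computed the asymptotic risk of the Optimal Weights Filter, without splitting the sample, at generic points of a $C^4$ image. For a fixed search window and the patch radii (\ref{range}), our findings are as follows.

\begin{enumerate}
\item The patch kernel affects the rate. The best rate is $n^{-5/7}$ for admissible kernels in $H^1$ and $n^{-12/17}$ for the rectangular kernel. With $K_0$ the rate is slower than $n^{-1/3}$.
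\item Among admissible kernels the biweight is optimal, independently of the image and of the noise level.
\item The estimate $(d-\sqrt2\sigma)^+$ makes the automatic bandwidth suitable for second order smoothness. With a suitable patch kernel and radius, the filter converges faster than its oracle.
\end{enumerate}

We have not treated radii outside (\ref{range}), and we leave open the choice of the patch kernel near edges.

\end{document}
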